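# Large-sample learning curves of polynomial Support Vector Machines with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hard-margin polynomial Support Vector Machines of fixed degree $k$, with Gaussian inputs of dimension $n\to\infty$ and a noiseless polynomial teacher. The number of patterns $\ell$ is much larger than the number of features $N$ times a factor set by the normalization, and $\log\ell=n^{o(1)}$. The features are not approximated by Gaussian variables. We prove the replica prediction $\epsilon_g\simeq0.500489\,N/\ell$, with vanishing relative error, for four classes of teachers. For $k=2$ these include every teacher whose class probabilities and quadratic part stay away from zero. For every $k\ge3$ we show that the prediction fails for rotation-invariant machines learning a certain singular surface. We compute the correct constant, which tends to $1$ as $k$ grows.

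## 1. Introduction

A hard-margin Support Vector Machine (SVM) with $N$ features, trained on $\ell$ separable patterns, has a mean generalization error of at most $N/(\ell+1)$ [1]. This leave-one-out bound holds for every distribution, as do the recent sharp margin bounds [2]. Neither gives the value of the error in a particular problem. Statistical Mechanics does predict a value. For the maximal margin perceptron with Gaussian inputs, replica calculations [3, 4] give

$$\epsilon_g\simeq 0.500489\,\frac N\ell ,\qquad \ell\gg N\gg1. \tag{1}$$

Risau-Gusman and Gordon [5], following [6], studied quadratic SVMs by replacing the monomials with independent Gaussian variables. In that model the teacher and the normalization of the features shape the learning curve at moderate $\ell$, but all the curves end with (1). They left open the conditions under which the replacement is legitimate.

Much has been proved since. The maximal margin classifier is understood at fixed $\ell/N$ for Gaussian features [7], and for independent or random features [8]. For the square loss, hierarchical learning with polynomial kernels is a theorem [9, 10]. For other losses, Wen et al. [11] showed that the Gaussian replacement *fails* at $\ell\propto n^2$ when the teacher depends on few directions, and they gave a corrected model. Further non-Gaussian formulas for regularized problems appear in [12, 13].

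These results on non-quadratic losses keep $\ell/N$ bounded and have an additive error $o(1)$. They do not determine, for instance, the error of a quadratic SVM trained on $n^3$ patterns. In that regime only a vanishing fraction of the patterns matters, namely those very close to the teacher's decision surface. The relevant distribution is that of the features conditioned on a rare event.

In this paper we obtain exact asymptotics in this regime, for Gaussian inputs and $\log \ell=n^{o(1)}$. We find that (1) holds for the random teachers of [5]. It also holds for teachers such as $x_1x_2$ or $x_1^2-1$, whose outputs are far from Gaussian. However, it is not universal. From degree three on, a singularity of the decision surface can change the constant.

Several ingredients come from earlier work. We compare free energies by exchanging one pattern at a time, as in [14], and we use Gordon's inequality [15]. The splitting of a polynomial into a structured part and a nearly Gaussian part goes back to De and Servedio [16]. For quadratic features with $\ell\propto n^2$, such a splitting and the passage from approximate to exact constraints are used in ellipsoid fitting [17, 18, 19]. What we add is a form of these arguments that holds in every degree, survives conditioning on events of probability $\exp(-n^{o(1)})$, and allows the norm of the student to be as large as $\exp(n^{o(1)})$.

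Section 2 defines the model. Section 3 introduces the order parameters and states a general theorem. Section 4 applies it to explicit teachers. Sections 5 and 6 contain the discussion and the conclusion. The proofs are in the Appendix.

## 2. The Model

The input ${\bf x}\in\mathbb R^n$ has the standard Gaussian law $\gamma$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\gamma)$. The degree $k\ge2$ is fixed.

A *machine* is a linear space $H$ of polynomials of degree at most $k$, together with a Euclidean norm $\|\cdot\|_K$, the norm of the weights. We assume that $H$ contains the span $\mathcal Q$ of the products of $k$ distinct coordinates. Hence $N=\dim H\simeq n^k/k!$. The quadratic machine of [5] is

$$f({\bf x})={\bf b}\cdot{\bf x}+{\bf x}^TA{\bf x},\qquad \|f\|_K^2=|{\bf b}|^2+a^{-2}\|A\|_F^2, \tag{2}$$

with $A$ symmetric. The non-normalized mapping has $a=1$, and the normalized one has $a=n^{-1/2}$.

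The teacher is a nonconstant $p\in H$ with $\|p\|=1$, and the class of ${\bf x}$ is $y=\operatorname{sign}p({\bf x})$. Given independent patterns ${\bf x}_1,\dots,{\bf x}_\ell$, the student $\hat f\in H$ maximizes $\min_i y_if({\bf x}_i)/\|f\|_K$. It is unique up to a positive factor. We set

$$\hat\kappa=\min_iy_i\hat f({\bf x}_i),\qquad \epsilon_g=\gamma(y\hat f\le0),\qquad \rho_{SV}=\gamma(y\hat f<\hat\kappa).$$

Thus $\rho_{SV}$ is the probability that a new pattern falls inside the margin. By the Kuhn–Tucker conditions and Carathéodory's theorem, the solution for $\ell+1$ patterns is determined by at most $N$ of them. This gives the leave-one-out bound

$$\mathbb E\,\epsilon_g\le\mathbb E\,\rho_{SV}\le N/(\ell+1). \tag{3}$$

We define

$$\alpha=\frac\ell N,\qquad \chi=\max_{f\in H\setminus\{0\}}\frac{\|f\|_K}{\|f\|\,\|p\|_K}\ \ge 1 .$$

Our $\alpha$ is the quantity called $\tilde\alpha$ in [5]. The number $\chi$ measures the effect of the normalization. For the machine (2) with $a\le1$, and a teacher with matrix $A$ and variance bounded below, $\chi$ is of order $1/(a+\|A\|_F)$.

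The machine, the teacher and $\ell$ may all depend on $n$. **Throughout the paper we assume**

$$n\to\infty,\qquad \frac\alpha\chi\to\infty,\qquad \log\ell=n^{o(1)},\qquad \log\frac{\max_f\|f\|_K/\|f\|}{\min_f\|f\|_K/\|f\|}\le n^{o(1)}. \tag{4}$$

The last condition holds for every kernel $\sum_{j\le k}c_j({\bf x}\cdot{\bf x}')^j$ whose nonzero coefficients lie between two fixed powers of $n$. When $\chi$ is bounded, (4) allows $\alpha$ to diverge arbitrarily slowly. It also allows $\ell$ to be any power of $n$ higher than $n^k$.

## 3. Statistical Mechanics

We first magnify the neighbourhood of the decision surface. Let $\Lambda=\alpha\gamma$, so that $\Lambda$ counts patterns per feature. Define the width $\tau$ and the rescaled teacher's field $t$ by

$$\Lambda(|p|\le\tau)=1,\qquad t=|p|/\tau .$$

We fix the scale of the student by $\|\hat f\|_K=\|p/\tau\|_K$.

The general theorem uses two conditions. The first describes the density of patterns near the surface.

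**(H1)** For some $\lambda>0$ and every $T>0$, $\Lambda(t\le T)\to T^\lambda$. Moreover $\alpha\tau\le C$, and $\Lambda(t\le T)\le CT^2$ for all $T\ge1$, with $C$ independent of $n$.

The second says that, averaged over mirror images of a pattern, the student's field does not exceed the teacher's.

**(H2)** For every $T$ there is a coupling $X^1,\dots,X^J$ of standard Gaussian vectors, independent of the training set and with $J$ independent of $n$, with the following property. For every $\delta>0$, in probability over the training set,

$$\alpha\,\mathbb P_X\Big(t(X^1)\le T,\ \ \max\Big\{\max_j|t(X^j)-t(X^1)|,\ \frac1J\sum_j(y\hat f)(X^j)-t(X^1)\Big\}>\delta\Big)\to0 .$$

Under these conditions the student's field on a new pattern turns out to be $t+sG$, where $G$ is an independent standard Gaussian variable. There are two order parameters, the noise amplitude $s$ and the margin $\kappa$. They obey the constraint

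$$\mathcal E(\kappa,s):=\int_0^\infty\mathbb E(\kappa-t-sG)_+^2\,d(t^\lambda)\ \le\ s^2. \tag{5}$$

Put $W_\lambda(h)=\mathbb E(h+G)_+^\lambda$.

**Proposition 1.** *Among the solutions of (5) with $s\ge0$ there is a unique one, $(\kappa_*,s_*)$, with largest $\kappa$. The ratio $h=\kappa_*/s_*$ is the unique positive root of*

$$2h\,W_{\lambda+1}(h)=\lambda(\lambda+1)\,W_\lambda(h), \tag{6}$$

*and $s_*^\lambda W_\lambda(h)=1$. The constant*

$$c(\lambda)=W_\lambda(0)/W_\lambda(h)$$

*satisfies $e^{-\lambda(\lambda+1)/2}\le c(\lambda)<1$.*

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For $\lambda=1$, equation (6) reads $(1-h^2)\varphi(h)=h^3\Phi(h)$. It gives $h\approx0.6388$ and $c(1)\approx0.500489$, the constant in (1).

**Theorem 1.** *Assume (4), (H1) and (H2). Then $\hat\kappa\to\kappa_*$ in probability, and*

$$\mathbb E\,|\alpha\epsilon_g-c(\lambda)|\to0,\qquad \mathbb E\,|\alpha\rho_{SV}-1|\to0 .$$

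## 4. Results

The next two theorems have no hypothesis on the student. Conditions (H1) and (H2) are verified in their proofs.

**Theorem 2.** *Assume (4). Then*

$$\mathbb E\,\Big|\frac\ell N\,\epsilon_g-c(1)\Big|\to0,\qquad c(1)\approx0.500489,$$

*in each of the following cases.*

*(a) The Hermite component of degree $k$ of $p$ converges in law to a nondegenerate Gaussian variable. The lower components are arbitrary.*

*(b) $p$ is a fixed polynomial of degree $k$ in a fixed number of variables. Each of its irreducible factors has a real zero, and $\nabla p\neq0$ at every real zero.*

*(c) $k=2$, and both class probabilities, as well as the Frobenius norm of the quadratic part of $p$, are bounded away from zero.*

*(d) The machine is (2) with $a\le1$, and $p\propto{\bf e}\cdot{\bf x}+{\bf x}^TA{\bf x}$ is nearly linear:*

$$|{\bf e}|=1,\qquad \operatorname{tr}A=O(1),\qquad \|A\|_F^2\log\alpha\to0,\qquad |A{\bf e}|=o(a+\|A\|_F).$$

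Theorem 2 covers all the random teachers considered in [5], with both mappings. Let $Q_*$ be the fraction of the teacher's squared weight that lies on the quadratic features.

- With $a=1$, a fixed $Q_*>0$ falls under (a), and $Q_*=0$ under (d). The condition $\alpha/\chi\to\infty$ reads $\ell\gg n^2$.
- With $a=n^{-1/2}$, a fixed $Q_*<1$ falls under (d). The condition reads $\ell\gg n^{5/2}$.
- With either mapping, the isotropic and the purely quadratic teachers fall under (a). The condition reads $\ell\gg n^2$.

Case (c) requires neither randomness nor smoothness. It contains the exclusive-or rule $x_1x_2$, whose decision surface consists of two crossing hyperplanes. With three or more hyperplanes through a common axis, the answer can change.

**Theorem 3.** *Let $k\ge3$, and let $H$ and $\|\cdot\|_K$ be invariant under orthogonal transformations of the input. Let $p\propto\operatorname{Re}(x_1+ix_2)^k$, which gives alternating classes to $2k$ equal sectors of a plane. Under (4),*

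$$\mathbb E\,\Big|\frac\ell N\,\epsilon_g-c(2/k)\Big|\to0 .$$

*Here $c(2/k)\ge e^{-5/9}>0.57$, and $c(2/k)\to1$ as $k\to\infty$.*

Numerical solution of (6) gives $c\approx0.655$ for $k=3$ and $c\approx0.739$ for $k=4$. In both theorems we also have $\alpha\rho_{SV}\to1$.

## 5. Discussion

The Gaussian approximation makes two assumptions: that the student's fluctuations are Gaussian, and that the teacher's field is Gaussian. In the cases treated here the first is correct, even inside a very thin layer around the decision surface. The second may be quite wrong, but at large $\alpha$ it enters only through the exponent $\lambda$. A Gaussian field has $\lambda=1$, and so do all the teachers of Theorem 2. This is why (1) holds for low-dimensional rules of the kind for which the approximation fails at fixed $\alpha$ [11].

In Theorem 3, almost all the patterns with small $|p|$ lie near the axis $x_1=x_2=0$. The exponent $2/k$ is the supremum of the $z$ for which $|p|^{-z}$ is locally integrable, that is, the real log canonical threshold of $p$. In singular Bayesian learning theory [20] this invariant is attached to the parameter space. Here it is attached to the decision surface.

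The dependence on the teacher is discontinuous. If $H$ contains the constants, the teacher $\operatorname{Re}(x_1+ix_2)^k-\delta$ belongs to case (b) for every fixed $\delta\ne0$, and its constant is again $0.500489$.

The fraction of support vectors was found in [5] to be a loose bound on $\epsilon_g$. Under Theorem 2, the bound (3) is too large by a factor close to two. Theorem 3 shows that its constant cannot be improved uniformly in the degree, even for Gaussian inputs.

Some cases remain open. We do not treat quadratic teachers whose quadratic part tends to zero without satisfying (d). We do not classify general singular surfaces, for which (H2) need not hold. Our estimates give no rate in $n$, and they do not describe the crossovers at bounded $\alpha/\chi$.

## 6. Conclusion

We determined the large-sample learning curve of polynomial SVMs in the regime (4), keeping all the correlations between the features. The law $0.500489\,N/\ell$ is exact for the teachers of Theorem 2, which include those for which it was predicted in [5]. It is false in every degree $k\ge3$ for the singular teachers of Theorem 3. In both situations the constant is given by the single equation (6), through the exponent that describes how patterns accumulate near the decision surface.

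## Appendix

### A.1. Tools

The positive constants $C,c$ do not depend on $n$. "W.h.p." means with probability tending to one. We write $t_i=t({\bf x}_i)$.

Let $g$ be a polynomial of degree at most $d$ in Gaussian variables. Hypercontractivity [21] states that $\|g\|_{L^q}\le q^{d/2}\|g\|$ for $q\ge2$. With the inequalities of Hölder and Markov, it gives

$$\mathbb E\big[|g|\,\big|\,\mathcal A\big]\le C\Big(1+\log\frac1{\mathbb P(\mathcal A)}\Big)^{d/2}\|g\|,\qquad \mathbb P(|g|>n^c\|g\|)\le\ell^{-2}. \tag{7}$$

The first bound holds for every event $\mathcal A$, and the second for every fixed $c>0$ and large $n$.

The Carbery–Wright inequality [22] states that $\mathbb P(|g|\le\delta\|g\|)\le C\delta^{1/d}$. In particular $1/\tau\le C\alpha^k$. It also shows that if $|g|\le\varepsilon$ with probability at least $c$, then $\|g\|\le C\varepsilon$.

We use Gordon's inequality in the following form [15]. Let $\Gamma$ be a standard Gaussian matrix, let ${\bf g},{\bf g}'$ be independent standard Gaussian vectors, and let $\psi$ be continuous. For variables ranging over compact sets and any real $z$,

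$$\mathbb P\Big(\min_{{\bf w},{\bf u}}\max_{\bf v}\,[{\bf v}\cdot\Gamma{\bf w}+\psi({\bf w},{\bf u},{\bf v})]<z\Big)\le2\,\mathbb P\Big(\min_{{\bf w},{\bf u}}\max_{\bf v}\,[\,|{\bf w}|\,{\bf v}\cdot{\bf g}+|{\bf v}|\,{\bf w}\cdot{\bf g}'+\psi({\bf w},{\bf u},{\bf v})]\le z\Big). \tag{8}$$

### A.2. Proof of Proposition 1

For $s>0$ and $h=\kappa/s$, integration in $t$ gives

$$\mathcal E(\kappa,s)=\frac{2s^{\lambda+2}W_{\lambda+2}(h)}{(\lambda+1)(\lambda+2)}.$$

For $\kappa>0$, (5) therefore bounds $\kappa^\lambda$ by a constant times $h^\lambda/W_{\lambda+2}(h)$. This function vanishes at $0$ and at $\infty$, so a largest $\kappa_*>0$ exists.

The function $s\mapsto\sqrt{\mathcal E(\kappa_*,s)}-s$ is convex, analytic for $s>0$, positive at $0$ and divergent at infinity. Its minimum is zero, because otherwise $\kappa_*$ could be increased. The minimizer $s_*$ is unique, by convexity and analyticity.

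Gaussian integration by parts gives

$$\partial_s\mathcal E=2s\int_0^\infty\mathbb P(t+sG<\kappa)\,d(t^\lambda)=2s^{\lambda+1}W_\lambda(h).$$

Stationarity thus means $s_*^\lambda W_\lambda(h)=1$. Together with $\mathcal E=s_*^2$ and the identity $W_{\lambda+2}=hW_{\lambda+1}+(\lambda+1)W_\lambda$, this is (6). Conversely, a positive root of (6) yields a pair $(\kappa,s)$ at which $\sqrt{\mathcal E}-s$ vanishes and is stationary in $s$. By convexity in $s$ and strict monotonicity in $\kappa$, this pair is $(\kappa_*,s_*)$.

Finally, $W_\lambda$ and $W_{\lambda+1}$ are log-concave, being convolutions of log-concave functions. Put $w=(\log W_\lambda)'(0)=W_{\lambda+1}(0)/W_\lambda(0)$. Then $0<-\log c(\lambda)\le hw$. The ratio $W_{\lambda+1}/W_\lambda=(\lambda+1)/(\log W_{\lambda+1})'$ is nondecreasing, so (6) gives $hw\le\lambda(\lambda+1)/2$. ∎

### A.3. Features conditioned on rare events

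A Hermite component of degree $i$ is a Wiener integral $I_i(\mathsf d)$ of a symmetric tensor $\mathsf d$, whose Euclidean norm satisfies $|\mathsf d|\le\|I_i(\mathsf d)\|$. An *$r$-flattening* of $\mathsf d$ is the matrix whose rows are indexed by $r$ of its indices.

By the diagram formula [21], the expectation of a product of Wiener integrals is a finite sum of complete contractions of their tensors, in which no tensor is contracted with itself. If two tensors $\mathsf d,\mathsf f$ share exactly $r\ge1$ indices in a diagram, we may contract them first. By Cauchy–Schwarz, the diagram is then at most $|\mathsf d\otimes_r\mathsf f|$ times the norms of the other tensors.

**Lemma 1.** *There is a sequence $j_n\to\infty$ with the following property. For large $n$ and every event $\mathcal A$ with $\gamma(\mathcal A)\ge\ell^{-2}$, there is a subspace $U_{\mathcal A}\subset\mathcal Q$, of codimension at most $n^{k-2/5}$ in $H$, such that*

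$$\big|\mathbb E[F^j|\mathcal A]-\mathbb EF^j\big|\le n^{-1/5}\qquad(F\in U_{\mathcal A},\ \|F\|\le1,\ j\le j_n).$$

*Proof.* It suffices to treat $j\le j_0$ for fixed $j_0$, uniformly in $\mathcal A$. Let $1+\sum_{i\ge1}I_i(\mathsf d_i)$ be the projection of $1_{\mathcal A}/\gamma(\mathcal A)$ on the polynomials of degree at most $kj_0$. By (7) and duality, $|\mathsf d_i|\le n^{o(1)}$.

For $1\le r\le\min(i,k)$, the $r$-flattening of $\mathsf d_i$ has at most $n^{1/2+o(1)}$ singular values above $n^{-1/4}$. We require the tensor $\mathsf f$ of $F\in\mathcal Q$ to have zero contraction with each corresponding singular vector in $(\mathbb R^n)^{\otimes r}$. Each vector imposes at most $n^{k-1}$ linear conditions, and $\mathcal Q$ has codimension $O(n^{k-1})$. The resulting subspace therefore has the stated codimension.

On its unit ball, $|\mathsf d_i\otimes_r\mathsf f|\le n^{-1/4}$ for all $i,r$. The difference to be bounded is $\sum_i\mathbb E[I_i(\mathsf d_i)F^j]$. In each diagram $\mathsf d_i$ is joined to some copy of $\mathsf f$, so the sum is $O(n^{-1/4})$. ∎

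Let $L=\lceil\log n\rceil$ and $m\in H$. We divide $\{t\le L\}$ into $O(L^4)$ *cells* according to the values of $y$, $t$ and $ym$. For $t$ we use intervals of length $1/L$. For $ym$ we use intervals of length $1/L$ in $[-L,L]$, and two half-lines. The cells of probability below $\ell^{-2}$ are called *small*.

Let $U(m)$ be the intersection of the spaces $U_{\mathcal A}$ over the other cells and over the events $\{t\le2^j\}$, $1\le2^j\le n$. Its codimension is at most $n^{k-1/3}$.

For $U=U(m)$ or $U=H$, let $\phi_U({\bf x})$ be the vector of the values of an orthonormal basis of $U$. Then

$$\big\|\,|\phi_U|^2-N\big\|\le Cn^{k-1/3}. \tag{9}$$

Indeed, $|\phi_{\mathcal Q}|^2$ is the $k$-th elementary symmetric function of $x_1^2,\dots,x_n^2$, and its variance is $O(n^{2k-1})$. Adding or removing one basis vector changes this function by $O(1)$ in norm.

Next we define a finite symmetric subset $\mathcal D(m)$ of the unit ball of $H$. It contains a $1/2$-net of the unit sphere of $U(m)^\perp$. It also contains the elements representing the functionals $F\mapsto\mathsf f\cdot(\mathsf u\otimes\mathsf v)$. Here $\mathsf f$ is the tensor of degree $k$ of $F$, and $\mathsf u,\mathsf v$ run over $1/4$-nets of the unit tensors of orders $r$ and $k-r$, for $1\le r<k$. We may take $\log|\mathcal D(m)|\le Cn^{k-1/3}$. With $\eta=n^{-1/10}$, put

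$$\mathcal G(m)=\{F\in H:\ \|F\|\le1,\ \ \langle F,e\rangle\le\eta\ \text{ for all }e\in\mathcal D(m)\}.$$

This set is convex and symmetric. Near the decision surface its elements behave as Gaussian fields independent of $m$.

**Lemma 2.** *Fix integers $T,q$ and a bounded continuous function $\psi$ on $[0,T]\times[-\infty,\infty]\times\mathbb R^q$. Let ${\bf g}$ be a standard Gaussian vector of $H$. Uniformly in $m\in H$ and $F_1,\dots,F_q\in\mathcal G(m)$,*

$$\int_{t\le T}\psi\big(t,ym,(yF_j)_j\big)\,d\Lambda-\int_{t\le T}\mathbb E_{\bf g}\,\psi\big(t,ym,(\langle F_j,{\bf g}\rangle)_j\big)\,d\Lambda\to0 .$$

*Also, $\int_{t\le T}F^4\,d\Lambda\le C_T\|F\|^4+o(1)$ uniformly in $m$ and $F\in\mathcal G(m)$.*

*Proof.* Let $F$ be a fixed linear combination of the $F_j$, and let $F_U$ be its projection on $U(m)$. Then $\|F-F_U\|\le C\eta$. By (7), all the conditional moments of $F-F_U$ tend to zero on each cell that is not small.

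The $r$-flattenings of the tensor of $F_U$ have operator norm $O(\eta)$ for $1\le r<k$. In the diagram formula for a moment of $F_U$, only the diagrams that match the tensors in pairs survive. So $F_U$ has asymptotically Gaussian moments. By Lemma 1, the same holds conditionally on each cell that is not small.

The method of moments and the Cramér–Wold device give the joint Gaussian limit on these cells, uniformly. On a cell, $y$ is constant and $(t,ym)$ varies by $o(1)$ in the compactified space. Finally, the small cells have total $\Lambda$-mass $o(1)$. By Cauchy–Schwarz they contribute $O(\alpha L^2/\ell)=o(1)$ to the fourth moment. ∎

**Lemma 3.** *Let $1\le B\le\exp(n^{o(1)})$. There is a deterministic set $\mathcal M\subset H$ with $\log|\mathcal M|=o(N)$ such that, whenever $f\in H$, $\|f\|\le B$ and $1\le\sigma_0\le B$, we can write*

$$f/\sigma=m+F,\qquad m\in\mathcal M,\quad F\in\mathcal G(m),\quad\sigma\ge\sigma_0,$$

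*with either $\sigma\le2\sigma_0$ or $\|F\|\ge1/2$.*

*Proof.* Start with $g=0$. Let $\sigma$ be the least power of two that is at least $\max(\sigma_0,\|f-g\|)$. If $(f-g)/\sigma\in\mathcal G(g/\sigma)$, stop and put $m=g/\sigma$. Otherwise $\langle f-g,e\rangle>\eta\sigma$ for some $e\in\mathcal D(g/\sigma)$. Replace $g$ by $g+\eta\sigma e$, recompute $\sigma$ and repeat.

Each step lowers $\|f-g\|^2$ by at least $\eta^2\sigma^2$. There are thus at most $\eta^{-2}$ steps for each of the $O(1+\log B)$ values of $\sigma$. A step is specified by the pair $(\sigma,e)$. The logarithm of the number of possible outcomes is at most $n^{1/5+o(1)}n^{k-1/3}=o(N)$. ∎

### A.4. Comparison with Gaussian features

Fix an integer $T$, a real $\kappa$, and $R\in(0,\infty]$. Constants in this subsection may depend on them. Let $\zeta(v)=\min((\kappa-v)_+,R)^2$. For a nonempty $\mathcal S\subset\mathcal G(m)$, define the ground state energy

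$$Z(\mathcal S)=\frac1N\inf_{F\in\mathcal S}\sum_{i:\,t_i\le T}\zeta\big(y_im({\bf x}_i)+y_iF({\bf x}_i)\big).$$

Define $Z^G(\mathcal S)$ by replacing $y_iF({\bf x}_i)$ with $\langle F,{\bf g}_i\rangle$, where the ${\bf g}_i$ are independent standard Gaussian vectors of $H$. Let $\Gamma$ be the matrix with rows ${\bf g}_i$, $t_i\le T$. W.h.p. its operator norm is at most $C\sqrt N$.

**Lemma 4.** *Suppose that $R<\infty$, or that $ym\ge0$. Then $\mathbb EZ(\mathcal S)-\mathbb EZ^G(\mathcal S)\to0$, uniformly in $m$ and in deterministic finite sets $\mathcal S$ with $\log|\mathcal S|\le CN$.*

*Proof.* Replace the minimum by the free energy at a fixed inverse temperature $\beta$. This changes both quantities by at most $C/\beta$.

Now exchange the patterns one at a time. Let $[\cdot]$ be the Gibbs average on $\mathcal S$ defined by the other patterns, which is independent of the pattern being exchanged. That pattern contributes

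$$Y=-1_{\{t\le T\}}\log\,[e^{-\beta\zeta}]$$

to minus the logarithm of the partition function. By Jensen's inequality, $0\le Y\le\beta[\zeta]$. By Lemma 2, $Y$ is therefore bounded in $L^2(\Lambda)$, and the same is true in the Gaussian model.

We may thus truncate $Y$ at a large constant, with an arbitrarily small error in $L^1(\Lambda)$. The truncated variable is a continuous function of $[e^{-\beta\zeta}]\in[0,1]$, and we approximate this function uniformly by a polynomial. The $q$-th power of $[e^{-\beta\zeta}]$ is an average over $q$ replicas $F_1,\dots,F_q$, to which Lemma 2 applies.

Each exchange therefore changes $\mathbb EY$ by $o(1/\alpha)$, and the $\ell$ exchanges contribute $o(N)$. Finally let $\beta\to\infty$. ∎

Put $\Pi(m,s)=\int_{t\le T}\mathbb E\,\zeta(ym+sG)\,d\Lambda$.

**Lemma 5.** *Let $R<\infty$ and $\delta>0$. W.h.p., all $m\in\mathcal M$ and $F\in\mathcal G(m)$ with $\min_iy_i(m+F)({\bf x}_i)\ge\kappa$ satisfy*

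$$\sqrt{\Pi(m,\|F\|)}\le\|F\|+\delta. \tag{10}$$

*Proof.* Take $\varepsilon>0$ small in terms of $\delta$. Fix $m$ and $s\in\varepsilon\mathbb Z\cap[0,1]$. Let $\mathcal S$ be the set of the $F\in\mathcal G(m)$ that violate (10) and have $|\,\|F\|-s|\le\varepsilon$. Suppose that $\mathcal S$ is nonempty. Since $\sqrt\Pi$ is Lipschitz in $s$, we have $\sqrt{\Pi(m,s)}\ge s+\delta-C\varepsilon$.

*The Gaussian model.* The function $\Psi({\bf u})=\big(\sum_{t_i\le T}\zeta(y_im({\bf x}_i)+u_i)\big)^{1/2}$ is $1$-Lipschitz. Hence

$$\Psi(\Gamma{\bf w})=\min_{\bf u}\max_{|{\bf v}|\le1}\,[\Psi({\bf u})+{\bf v}\cdot(\Gamma{\bf w}-{\bf u})].$$

Apply (8) on the sphere $|{\bf w}|=s$, with ${\bf u}$ in arbitrarily large balls. The auxiliary min-max is at least $\Psi(s{\bf g})-s|{\bf g}'|$. By Chebyshev's inequality this equals $(\sqrt{\Pi(m,s)}-s+o(1))\sqrt N$ w.h.p., uniformly in $m$. The bound on $\Gamma$ allows us to pass from the sphere to $\mathcal S$. We obtain $\mathbb EZ^G(\mathcal S)\ge\delta^2/4$ for large $n$.

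*The polynomial model.* Take an $\varepsilon$-net of $\mathcal S$ with at most $(3/\varepsilon)^N$ points. The difference $D$ between a point of $\mathcal S$ and its approximation lies in $2\mathcal G(m)$ and has $\|D\|\le\varepsilon$. Symmetrization and the contraction principle give

$$\mathbb E\sup_D\frac1N\sum_{t_i\le T}|D({\bf x}_i)|\le\sup_D\int_{t\le T}|D|\,d\Lambda+\frac{2\varepsilon}N\Big(N\int_{t\le T}|\phi_H|^2\,d\Lambda\Big)^{1/2}\le C\varepsilon+o(1).$$

Here we used Lemma 2, (7) and (9). Since $\zeta$ is Lipschitz, Lemma 4 applied to the net gives $\mathbb EZ(\mathcal S)\ge\delta^2/8$.

*Concentration.* Removing pattern $i$ changes $NZ(\mathcal S)$ by at most $R^21_{\{t_i\le T\}}$. The Doob martingale of $NZ(\mathcal S)$ therefore has bounded increments and total conditional variance at most $R^4\ell\,\gamma(t\le T)\le CN$. Bernstein's inequality for martingales gives $\mathbb P(Z(\mathcal S)=0)\le e^{-cN}$. A union bound over the $e^{o(N)}$ pairs $(m,s)$ completes the proof. ∎

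### A.5. A student with nearly optimal margin

**Lemma 6.** *For every $\delta>0$, $\hat\kappa\ge\kappa_*-\delta$ w.h.p.*

*Proof.* Fix $0<\kappa<\kappa_*$ and a large power of two $T$. Put $m=p/(\tau s_*)$ and $U=U(m)$.

*Step 1: an approximate solution for $t\le T$.* In the Gaussian model, consider

$$\min_{{\bf v}\ge0,\,|{\bf v}|=1}\ \max_{F\in U,\,\|F\|\le s_*}\ \sum_{t_i\le T}v_i\big(t_i+\langle F,{\bf g}_i\rangle-\kappa\big).$$

Apply (8) to the transpose of $\Gamma$. The auxiliary value is at least $s_*|{\bf g}'|-|((\kappa-t_i-s_*g_i)_+)_i|$. This exceeds $c\sqrt N$ w.h.p., because $\dim U\simeq N$ and $\mathcal E(\kappa,s_*)<s_*^2$. By homogeneity in ${\bf v}$ and the minimax theorem, w.h.p. some $F\in U$ of norm at most $s_*$ satisfies all the constraints $t_i+\langle F,{\bf g}_i\rangle\ge\kappa$, $t_i\le T$.

The solution of least norm has a rotation-invariant law in $U$. Thus $F/s_*\in\mathcal G(m)$, except with an additional probability of at most $|\mathcal D(m)|e^{-c\eta^2N}=o(1)$.

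Let $\mathcal S$ be an $\varepsilon$-net of $\mathcal G(m)\cap U$ that contains $0$. With margin $\kappa/s_*$ and $R=\infty$, we get $\mathbb EZ^G(\mathcal S)\le C_T\varepsilon^2+o(1)$; the point $0$ controls the exceptional event. Lemma 4 transfers this bound to $Z(\mathcal S)$. Since $\varepsilon$ is arbitrary, there is $F_0\in U$, with $\|F_0\|\le s_*$ and depending only on the patterns with $t_i\le T$, such that

$$\frac1N\sum_{t_i\le T}\big(\kappa-t_i-y_iF_0({\bf x}_i)\big)_+^2\to0\quad\text{in probability.} \tag{11}$$

*Step 2: correcting small violations.* From here on the constants do not depend on $T$. We use Theorem 3.1 of [23], with parameters $p=12$, $\varepsilon=1$, $\theta=1/2$. Let ${\bf z}_1,\dots,{\bf z}_M\in\mathbb R^D$ be independent, with $D$ large, $D\le M\le D^2$, and twelfth moments bounded in all unit directions. Then

$$\tfrac12D|{\bf v}|^2\le\Big|\sum_i v_i{\bf z}_i\Big|^2\le\tfrac32D|{\bf v}|^2$$

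for all ${\bf v}$ with at most $cD^2/M$ nonzero entries. The probability of failure is at most $C/D+\mathbb P(\max_i||{\bf z}_i|^2/D-1|\ge1/4)$.

Let $T_j=2^jT$ and $S_j=\{i:t_i\le T_j\}$, for the $j\ge0$ with $T_j\le n^{1/100}$. By (H1), w.h.p. $N\le|S_j|\le CT_j^2N$ for all these $j$. Given $S_j$, the vectors ${\bf z}_i=y_i\phi_U({\bf x}_i)$, $i\in S_j$, are independent. Lemma 1 bounds their moments, while (7) and (9) control their lengths. So the conclusion of the cited theorem holds w.h.p. for all $j$.

Split an arbitrary ${\bf v}\in\mathbb R^{S_j}$ into blocks of $cN/T_j^2$ entries, in decreasing order of modulus. The Euclidean norms of the blocks after the first sum to at most $CT_j|{\bf v}|_1/\sqrt N$. It follows that

$$\sqrt N\,|{\bf v}|\le C\Big|\sum_i v_i{\bf z}_i\Big|+CT_j|{\bf v}|_1 .$$

By duality, every ${\bf r}\in\mathbb R^{S_j}$ admits a correction $F'\in U$ with

$$\|F'\|\le\frac{C|{\bf r}|}{\sqrt N},\qquad\max_{i\in S_j}|y_iF'({\bf x}_i)-r_i|\le\frac{CT_j|{\bf r}|}{\sqrt N}. \tag{12}$$

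*Step 3: the remaining patterns.* Apply (12) with $j=0$ to the violations in (11), and add the correction to $F_0$. At stage $j\ge1$, let $F$ be the current function. Put $r^j_i=(\kappa-t_i-y_iF({\bf x}_i))_+$ on $S_j\setminus S_{j-1}$ and $r^j_i=0$ on $S_{j-1}$, and add the corresponding correction. We abandon the construction if (12) fails or if $\|F\|$ exceeds $s_*+1$.

Conditionally on the index sets, the patterns that are new at stage $j$ are independent of $F$. Their twelfth moments give, for $T\ge2\kappa$,

$$\mathbb E|{\bf r}^j|^2\le N\sup_{F\in U,\,\|F\|\le s_*+1}\int_{T_{j-1}<t\le T_j}(\kappa-t-yF)_+^2\,d\Lambda\le CN\,T_j^2\,T_j^{-10}.$$

Hence $\mathbb E\sum_{j\ge1}T_j|{\bf r}^j|/\sqrt N\le CT^{-3}$. By the same independence and (7), w.h.p. no pattern beyond the last $T_j$ violates its constraint.

For small $\delta$, with probability at least $1-C/(\delta T^3)-o(1)$, we have thus obtained $F$ with $\|F\|\le s_*+1$ and $t_i+y_iF({\bf x}_i)\ge\kappa-\delta/2$ for all $i\le\ell$. Finally,

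$$\|p/\tau+F\|_K\le(1+C\tau\chi)\,\|p/\tau\|_K,$$

and $\tau\chi\le C\chi/\alpha\to0$. Compare $\hat f$ with $p/\tau+F$, take $\kappa$ close to $\kappa_*$, and let $T\to\infty$. ∎

### A.6. Proof of Theorem 1

By (4) and $1/\tau\le C\alpha^k$, we have $\|\hat f\|\le\exp(n^{o(1)})$. By (9), w.h.p. $\hat\kappa\le N\|\hat f\|$. We may therefore apply Lemma 3 with $\sigma_0=\max(1,\hat\kappa)$, and write $\hat f/\sigma=m+F$.

Every subsequence has a further subsequence along which, almost surely, the convergence in (H2) holds and the conclusions of Lemmas 5 and 6 hold eventually, for all integer $T$ and rational values of the other parameters. Fix such a realization. After a further extraction,

$$1/\sigma\to\vartheta,\qquad\hat\kappa/\sigma\to\kappa,\qquad\|F\|\to s,$$

and the image of $\Lambda$ under $(t,ym)$ converges vaguely to a measure $\mu(dt,du)$ on $[0,\infty)\times[-\infty,\infty]$. Its first marginal is $d(t^\lambda)$. By Lemma 2, the image of $\Lambda$ under $(t,y\hat f/\sigma)$ converges to the distribution of $(t,u+sG)$.

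Apply Lemma 5 with rational margins increasing to $\kappa$, and let $R,T\to\infty$ and $\delta\to0$. This gives

$$\int\mathbb E(\kappa-u-sG)_+^2\,d\mu\le s^2. \tag{13}$$

In particular, the negative part of $u$ is integrable on $\{t\le T\}$.

Now take a joint limit $(t,v_1,\dots,v_J)$ of $t(X^1)$ and the fields $(y\hat f)(X^j)/\sigma$, under $\alpha\mathbb P_X$ restricted to $\{t(X^1)\le T\}$. Each pair $(t,v_j)$ is distributed as $(t,u+sG)$ on $\{t\le T\}$, because its measure is dominated by that one and has the same mass. By (H2), $J^{-1}\sum_jv_j\le\vartheta t$ almost everywhere. The negative parts are integrable, so

$$\mathbb E_\mu[u\,|\,t]\le\vartheta t .$$

The integrand of (13) is convex and nonincreasing in $u$. Jensen's inequality yields

$$\int_0^\infty\mathbb E(\kappa-\vartheta t-sG)_+^2\,d(t^\lambda)\le\int\mathbb E(\kappa-u-sG)_+^2\,d\mu\le s^2. \tag{14}$$

If $\vartheta=0$, Lemma 3 gives $s\ge1/2$ or $\kappa\ge1/2$, and the left side of (14) is infinite. So $\vartheta>0$, and $(\kappa/\vartheta,s/\vartheta)$ satisfies (5). Lemma 6 gives $\kappa/\vartheta\ge\kappa_*$. By Proposition 1 this pair equals $(\kappa_*,s_*)$, and both inequalities in (14) are equalities. Since $s>0$, the integrand is strictly convex and strictly decreasing, and so $u=\vartheta t$ almost everywhere.

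All the subsequential limits therefore agree. In probability, $\hat\kappa\to\kappa_*$, and the image of $\Lambda$ under $(t,y\hat f)$ converges to the distribution of $(t,t+s_*G)$. For fixed $T$ it follows, also in $L^1$ by boundedness, that

$$\Lambda(t\le T,\ y\hat f\le0)\to\int_0^T\mathbb P(t+s_*G<0)\,d(t^\lambda),$$

$$\Lambda(t\le T,\ y\hat f<\hat\kappa)\to\int_0^T\mathbb P(t+s_*G<\kappa_*)\,d(t^\lambda).$$

As $T\to\infty$, these integrals tend to $s_*^\lambda W_\lambda(0)=c(\lambda)$ and to $s_*^\lambda W_\lambda(h)=1$. The second limit exhausts the leave-one-out bound (3). Consequently

$$\lim_{T\to\infty}\limsup_n\,\mathbb E\,\Lambda(t>T,\ y\hat f<\hat\kappa)=0 .$$

This controls the contribution of $\{t>T\}$ to both $\alpha\rho_{SV}$ and $\alpha\epsilon_g$. ∎

### A.7. Proof of Theorem 2, cases (a)–(c)

We may argue along subsequences. In case (c), if the operator norm of the quadratic part tends to zero, we are in case (a). Otherwise, after a rotation and possibly a change of sign,

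$$p=A_{11}(x_1-\xi)^2+\rho(x_2,\dots,x_n),\qquad A_{11}\ge c,\quad|\xi|\le C. \tag{15}$$

The negative class has probability bounded below. By Carbery–Wright, $\mathbb P(-C\le\rho\le-c)\ge c$.

**Step 1: the classes determine the teacher.** We show that, for $\delta\le1$ and $f\in H$ with $\|f\|=1$,

$$\gamma(|p|\le\delta)\ge c\delta,\qquad\operatorname{dist}(f,\mathbb Rp)\le C\,\gamma(fp<0). \tag{16}$$

Let $\mathcal V$ be the space of polynomials of degree at most $k$ on a fixed $\mathbb R^r$ with Gaussian measure, or of trigonometric polynomials of degree at most $k$ on the circle with uniform measure. Call $\pi_0\in\mathcal V$ *rigid* if it has finitely many zeros $z_j$, with $\nabla\pi_0(z_j)\neq0$, at all of which only the multiples of $\pi_0$ vanish. Uniformly for $\pi$ in a compact set of rigid elements and for $g\in\mathcal V$,

$$\operatorname{meas}(|\pi|\le\delta)\ge c\delta,\qquad\operatorname{dist}(g,\mathbb R\pi)\le C|g|_{\mathcal V}\operatorname{meas}(g\pi<0). \tag{17}$$

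To see this, take $\pi$ near $\pi_0$. In a small box around $z_j$, the zeros of $\pi$ form a graph across which $\pi$ changes sign. This gives the first bound. If $|g|\ge\varepsilon|g|_{\mathcal V}$ on the whole graph, then $g$ keeps its sign within distance $c\varepsilon$ of it, so $\operatorname{meas}(g\pi<0)\ge c\varepsilon$. Each box therefore contains a zero $z_j'$ of $\pi$ with $|g(z_j')|\le C|g|_{\mathcal V}\operatorname{meas}(g\pi<0)$. Evaluation at the $z_j'$ annihilates $\pi$. For small boxes it is uniformly injective on a fixed complement of $\mathbb R\pi_0$. This proves (17).

We apply (17) on random slices of the input space. In each case, with probability at least $c$, the restriction of $p$ lies in a fixed compact set of rigid elements.

- In case (b), let the variables of $p$ vary and freeze the others. An irreducible polynomial with a regular real zero divides every polynomial that vanishes on its real zeros [24, Thm. 4.5.1]. The factors of $p$ are distinct and $\deg p=k$, so $p$ is rigid.
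- In case (15), let $x_1$ vary. When $-C\le\rho\le-c$ there are two bounded, separated roots.
- In case (a), use the circle ${\bf x}_\theta={\bf x}\cos\theta+{\bf x}'\sin\theta$, where ${\bf x}'$ is an independent copy of ${\bf x}$.

The last case needs an argument. Let $V$ be either of the two Fourier coefficients of frequency $k$ of $p({\bf x}_\theta)$. It comes only from the top Hermite component $p_k$, and has variance $2^{1-k}\|p_k\|^2$. By stationarity it is uncorrelated with all the other coefficients.

By the fourth moment theorem [25], the $r$-flattenings of $p_k$, $1\le r<k$, tend to zero in operator norm. So do those of $V$. The product formula for Wiener integrals then gives $\nabla V\cdot\nabla V'-k\,\mathbb E[VV']\to0$ in $L^2$, for every Fourier coefficient $V'$. Apply the identity $\mathbb E[V\psi]=k^{-1}\mathbb E[\nabla V\cdot\nabla\psi]$ to smooth functions $\psi$ of the coefficients. It shows that, in any limit, the two top coefficients form a nondegenerate Gaussian pair independent of the rest.

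With probability at least $c$, all the coefficients are therefore bounded and the frequency $k$ dominates enough to give $2k$ simple zeros. Such a trigonometric polynomial is rigid.

Put $\varepsilon=\gamma(fp<0)$. By (17) and Markov's inequality, with probability at least $c$ the restriction of $f$ is within $C\varepsilon$ of a multiple $\nu$ of the restriction of $p$.

In case (a) this gives $|f({\bf x})p({\bf x}')-f({\bf x}')p({\bf x})|\le C\varepsilon$ with probability at least $c$. This polynomial has norm $\sqrt2\operatorname{dist}(f,\mathbb Rp)$, so Carbery–Wright proves (16). In the other cases, the coefficients of degree $k$ on the slice do not depend on the frozen variables. Thus $\nu$ is within $C\varepsilon$ of a constant $\nu_0$, and we apply Carbery–Wright to $f-\nu_0p$.

**Step 2: the layer is crossed transversally.** In cases (a) and (b) use the circle ${\bf x}_\theta$. In case (15) rotate only the first coordinate with its independent copy. Dots denote derivatives in $\theta$, and $S=1+\max_\theta|\ddot p|$. We claim that, for every sequence $\delta\to0$, conditionally on $|p({\bf x})|\le\delta$,

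$$\delta S/\dot p(0)^2\to0\quad\text{in probability.} \tag{18}$$

In case (a), Theorem 9 of [26] applies. It states that, for an $L^2$-bounded sequence of Gaussian polynomials whose top component has a nondegenerate Gaussian limit, every negative moment of the length of the gradient is eventually bounded. In case (b), $|p|+|\nabla p|\ge c(1+|{\bf x}|)^{-C}$ in the variables of $p$ [24, Prop. 2.6.2].

In both cases $\gamma(|p|\le\delta,\ |\nabla p|\le\delta^{1/5})=o(\delta)$. Also $\mathbb P(S>\delta^{-1/5})=o(\delta)$. Given ${\bf x}$, the variable $\dot p(0)$ is centered Gaussian with variance $|\nabla p|^2$. With (16), this proves (18).

In case (15) we have $\dot p(0)=2A_{11}(x_1-\xi)x_1'$ and $S\le C(1+(x_1-\xi)^2+x_1'^2)$. It suffices to show that the event $|\rho|\le M\delta$ has vanishing conditional probability, for every fixed $M$. By Carbery–Wright,

$$\mathbb P(|p|\le\delta,\ |\rho|\le M\delta)\le C\sqrt\delta\;\mathbb P(|\rho|\le M\delta)\le C_M\,\delta. \tag{19}$$

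If $\mathbb P(|\rho|\le M\delta)=o(\sqrt\delta)$, we conclude by (16). Otherwise we use the comparison lemma of [27]: for a polynomial $g$ of degree $d$, a log-concave probability measure, $z>0$ and $q\ge1$,

$$\mathbb P\big(|g|\ge(Cq)^dz\big)\le\mathbb P(|g|\ge z)^q .$$

It shows that a subsequential limit in law $\rho_\infty$ of $\rho$ satisfies $\mathbb P(|\rho_\infty|\le z)\ge c\sqrt z$ for all $z\le1$.

By diagonalization, $\rho_\infty$ is a constant plus a sum of independent terms, each a polynomial of degree at most two in one Gaussian variable. A nonconstant term has a density in $L^q$ for all $q<2$. If two terms were nonconstant, Young's inequality would put the density of $\rho_\infty$ in every $L^q$ with $q<\infty$, contradicting the lower bound.

So $\rho_\infty$ is a polynomial in one Gaussian variable. It takes negative values, and the lower bound forces a double root. Hence it is a negative multiple of a square, and $\mathbb E[|\rho_\infty|^{-1/2};-1<\rho_\infty<0]=\infty$. Therefore

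$$\delta^{-1}\gamma(|p|\le\delta)\ge c\,\mathbb E\big[|\rho|^{-1/2};-1<\rho<-\delta\big]\to\infty .$$

With (19), this proves (18).

**Step 3: condition (H1).** Let $\varepsilon_n\to0$ slowly. Call a zero $\theta_0$ of $\theta\mapsto p({\bf x}_\theta)$ *steep* if $\delta S/\dot p(\theta_0)^2\le\varepsilon_n$. On the arc $|\theta-\theta_0|\le2\delta/|\dot p(\theta_0)|$ we have $\dot p=(1+O(\varepsilon_n))\dot p(\theta_0)$. These arcs are disjoint and have length $o(\sqrt\delta)$. By (18), they carry all but a vanishing fraction of the event $|p|\le\delta$.

The law of $({\bf x},{\bf x}')$ is invariant under rotation along the circles. It follows that

$$\gamma(|p|\le z\delta)/\gamma(|p|\le\delta)\to z\qquad(0<z\le1)$$

for every sequence $\delta\to0$. In particular, the ratio $\gamma(|p|\le\delta)/\gamma(|p|\le\delta/2)$ lies in $[2^{0.9},4]$ for all large $n$ and all $\delta$ below a fixed $\delta_0$. Together with (16), these facts give (H1) with $\lambda=1$. They also give $1/\alpha\le C\tau^{0.9}$.

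**Step 4: condition (H2).** By (3) and (16), w.h.p. $\tau\hat f=\nu(p+r)$, where $\nu>0$ and $\alpha\|r\|$ is bounded in probability. Since $\|r\|_K\le\chi\|r\|\,\|p\|_K$, the normalization of $\hat f$ forces $\nu\to1$.

Take $\delta=T\tau$ and $X^1={\bf x}$. If ${\bf x}$ lies on one of the arcs, let $X^2$ be its reflection about the centre of that arc. Otherwise let $X^2={\bf x}$. This map preserves the uniform measure on each circle, so $X^2$ is standard Gaussian.

On an arc, the reflection reverses $y$ and preserves $t$ up to a factor $1+o(1)$. Thus

$$\tfrac12\big[(y\hat f)(X^1)+(y\hat f)(X^2)\big]=\nu\,t(X^1)\,(1+o(1))\pm\frac{\nu}{2\tau}\big(r(X^1)-r(X^2)\big).$$

The last term is at most $o(\tau^{-1/2})\max_\theta|\dot r|$. By (7), the conditional mean of $\max_\theta|\dot r|$ given $t\le T$ is at most $C\|r\|(\log\alpha)^{k/2}$. This is $o(\sqrt\tau)$ in probability, because $1/\alpha\le C\tau^{0.9}$. So (H2) holds, and Theorem 1 applies. ∎

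### A.8. Proof of Theorem 2, case (d)

Rescaling the teacher by a bounded factor changes nothing. We take $p=x_1+{\bf x}^TA{\bf x}$, and write ${\bf x}=(x_1,\bar{\bf x})$, $\omega=\|A\|_F$ and $\xi_0=-\operatorname{tr}A$. Then $\|p(\xi_0,\cdot)\|=O(\omega)$ and $\|p-(x_1-\xi_0)\|=O(\omega)$.

Let $M=2\sqrt{\log\alpha}$. Outside an event of probability $o(1/\alpha)$ we have $|x_1|\le M$ and $|\sum_{j>1}A_{1j}x_j|\le M\omega$. On that region $\partial_1p=1+o(1)$. Integrating first in $x_1$ gives $\gamma(|p|\le\delta)\le C\delta+o(1/\alpha)$ and, for $\delta\to0$,

$$\gamma(|p|\le\delta)=(2\varphi(\xi_0)+o(1))\,\delta+o(1/\alpha).$$

This proves (H1) with $\lambda=1$. It also shows that, under $\Lambda$ restricted to $\{t\le T\}$, the vector $\bar{\bf x}$ has a bounded density with respect to its Gaussian law, up to a vanishing mass.

By (3) and (4), we may work along a subsequence on which $\epsilon_g=o(a+\omega)$ almost surely. Expand

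$$\hat f/\|\hat f\|=f_2\,(x_1-\xi_0)^2+f_1(\bar{\bf x})\,(x_1-\xi_0)+f_0(\bar{\bf x}).$$

In any limit in law, the product of this polynomial with $x_1-\xi_0$ is almost surely nonnegative. This forces $f_0=f_2=0$ and $f_1\ge0$. Since $f_1$ is Gaussian, it is constant. By hypercontractivity the convergence also holds in $L^2$. Thus $\tau\hat f=\nu(p+r)$ with $\nu>0$ and $\|r\|\to0$.

We now show that $\nu\le1+o(1)$. For $\bar{\bf x}$ outside a set of vanishing probability, both $p$ and $p+r$ have slope $1+o(1)$ on $|x_1-\xi_0|\le1$, with zeros $\xi$ and $\hat\xi$ there. The points between these zeros are misclassified. So with probability at least $1/2$ we have $|\xi-\hat\xi|\le C\epsilon_g$ and $|\xi-\xi_0|\le C\omega$. On that event

$$r(\xi_0,\bar{\bf x})=(1+o(1))(\xi_0-\hat\xi)-(1+o(1))(\xi_0-\xi)=o(a+\omega).$$

By Carbery–Wright, $\|r(\xi_0,\cdot)\|=o(a+\omega)$. Since also $|A{\bf e}|=o(a+\omega)$, the block of the matrix of $p+r$ that acts on $\bar{\bf x}$ has Frobenius norm $\omega+o(a+\omega)$. The linear part of $p+r$ has length $1+o(1)$. Therefore

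$$\|p+r\|_K^2\ge(1-o(1))(1+\omega^2/a^2)=(1-o(1))\|p\|_K^2,$$

and $\nu\le1+o(1)$.

Finally, let $X^1={\bf x}$. When $p$ has slope $1+o(1)$ and a zero $\xi$ as above, obtain $X^2$ by reflecting $\Phi(x_1)$ about $\Phi(\xi)$, within distance $2T\tau$ of that point. Otherwise let $X^2={\bf x}$. This map preserves $\gamma$. On $\{t\le T\}$, up to a vanishing $\Lambda$-mass, it reverses $y$, changes $t$ by $o(1)$, and changes $r$ by $o(\tau)$. The identity of Step 4 gives (H2), and Theorem 1 applies. ∎

### A.9. Proof of Theorem 3

Up to a constant factor, $p=\varrho^k\cos k\theta$ in the polar coordinates of $(x_1,x_2)$. Then

$$\gamma(|\varrho^k\cos k\theta|\le\delta)=\mathbb E_\theta\Big[1-\exp\Big(-\tfrac12\big(\delta/|\cos k\theta|\big)^{2/k}\Big)\Big].$$

For $k\ge3$ the function $|\cos k\theta|^{-2/k}$ is integrable. The right side is therefore bounded by $C_k\delta^{2/k}$, and equivalent to it as $\delta\to0$. So $\tau$ is of order $\alpha^{-k/2}$, and (H1) holds with $\lambda=2/k$.

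Let $\mathcal W$ be the dihedral group generated by the reflections in the $k$ hyperplanes on which $p$ vanishes. For $w\in\mathcal W$ we have $p\circ w=\det(w)\,p$. Take for the $X^j$ the $2k$ points $w{\bf x}$, which all have the same $t$. The average of $y\hat f$ over them is $y({\bf x})\bar f({\bf x})$, where

$$\bar f=\frac1{2k}\sum_{w\in\mathcal W}\det(w)\,\hat f\circ w .$$

The polynomial $\bar f$ vanishes on the $k$ hyperplanes and has degree at most $k$. Hence $\bar f=\nu p/\tau$ for a number $\nu$. By invariance of the norm, $\|\bar f\|_K\le\|\hat f\|_K$, so $|\nu|\le1$. This is (H2). Theorem 1 and Proposition 1 complete the proof. ∎

## References

1. V. Vapnik, *Statistical Learning Theory*, Wiley, 1998.
2. S. Hanneke and A. Kontorovich, Sharp margin-based generalization bounds for realizable SVM, arXiv:2609.17845.
3. M. Opper, W. Kinzel, J. Kleinz and R. Nehl, J. Phys. A 23 (1990) L581.
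4. M. B. Gordon and D. R. Grempel, Europhys. Lett. 29 (1995) 257.
5. S. Risau-Gusman and M. B. Gordon, Hierarchical learning in polynomial Support Vector Machines, arXiv:cond-mat/0010423.
6. R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. 82 (1999) 2975.
7. A. Montanari, F. Ruan, Y. Sohn and J. Yan, The generalization error of max-margin linear classifiers, arXiv:1911.01544.
8. A. Montanari, F. Ruan, B. Saeed and Y. Sohn, Universality of max-margin classifiers, arXiv:2310.00176.
9. B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, Ann. Statist. 49 (2021) 1029.
10. T. Misiakiewicz and B. Saeed, A non-asymptotic theory of kernel ridge regression, arXiv:2403.08938.
11. G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, When does Gaussian equivalence fail and how to fix it, arXiv:2512.03325.
12. C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization, arXiv:2604.03146.
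13. T. Zhang, C. Louart, M. Tiomoko and Z. Liao, An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization, arXiv:2611.27754.
14. A. Montanari and B. Saeed, Universality of empirical risk minimization, COLT 2022.
15. Y. Gordon, Israel J. Math. 50 (1985) 265; C. Thrampoulidis, S. Oymak and B. Hassibi, COLT 2015.
16. A. De and R. Servedio, Efficient deterministic approximate counting for low-degree polynomial threshold functions, STOC 2014.
17. A. Bandeira and A. Maillard, Exact threshold for approximate ellipsoid fitting of random points, Electron. J. Probab. 30 (2025).
18. T. Misiakiewicz and G. G. Wen, The sharp SAT/UNSAT phase transition in random ellipsoid fitting, arXiv:2608.10184.
19. F. Koehler and Y. Sohn, Universality and sharp thresholds for ellipsoid fitting, arXiv:2608.27372.
20. S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.
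21. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
22. A. Carbery and J. Wright, Math. Res. Lett. 8 (2001) 233.
23. O. Guédon, A. Litvak, A. Pajor and N. Tomczak-Jaegermann, On the interval of fluctuation of the singular values of random matrices, J. Eur. Math. Soc. 19 (2017); arXiv:1509.02322.
24. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
25. D. Nualart and G. Peccati, Ann. Probab. 33 (2005) 177.
26. R. Herry, D. Malicet and G. Poly, Superconvergence phenomenon in Wiener chaoses, Ann. Probab. 52 (2024); arXiv:2303.02628.
27. F. Nazarov, M. Sodin and A. Volberg, St. Petersburg Math. J. 14 (2003) 351.
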